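# A Short Proof of the Regret Bound for Physics-Informed Explore-then-Commit Beam Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In millimeter wave (mmWave) communications, a base station must find a good beam in a large codebook from few measurements. Qin, Duong, Li and Zhang proposed the algorithm PR-ETC for this task. They showed that its regret over $T$ steps on a $k$-path channel is $\tilde O(k^{1/3}T^{2/3})$, whatever the number of beams. Their proof bounds the in-sample error of a channel estimate and then converts it into out-of-sample error, parameter error and regret.

We give a self-contained proof that uses one short lemma: the probability of selecting a fixed candidate channel is exponentially small in the squared gap of the beam it recommends. Summing over the candidates gives the theorem with explicit constants, both in expectation and with high probability. The only concentration inequality needed is the tail bound for a single Gaussian variable.

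## I. Introduction

A mmWave link relies on narrow beams to overcome path loss, and there are often too many beams to try each one. However, the channel usually has only a few paths, whose angles and gains determine the reward of every beam. Qin et al. [1] exploit this in Phase Retrieval Explore-then-Commit (PR-ETC). It probes $M$ random beams, fits the path parameters by least squares, and commits to the best beam of the fitted channel. Their main result [1, Theorem 1] is a regret bound in which the number of paths takes the place of the number of beams.

The proof in [1] follows the error of the fitted channel, which has two costs.

(1) The noise and the random beams are treated separately. One lemma controls the error on the probed beams. A second, derived from the relative-entropy form of Chernoff's bound, transfers this to the whole codebook. A third intersects the two good events and converts the error into regret.

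(2) The fitted channel depends on the probes. The transfer step (event $E_2$ in [1]) applies an inequality for independent variables to the squared errors of the fit, which are not independent in general. A further union bound is needed to repair it.

We instead fix a candidate channel and ask how likely the algorithm is to select it. This has the following benefits.

- **No transfer step.** Given the probes, selection requires one Gaussian variable to be large. The resulting bound is a product over the probes, so its expectation factorizes. We never need to show that an empirical error is close to its mean.
- **No dependence on the fit.** The candidate, its errors and the gap of its beam are all deterministic.
- **One inequality for both guarantees.** The bounds in expectation and with high probability follow from the same sum over candidates.

The complete proof is in Appendix A.

## II. Related work

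For PR-ETC, the only earlier proof we know is that of [1]. We keep its two deterministic observations: the assumptions bound the largest prediction error by the root mean square error, and a greedy beam loses at most twice the largest error. Explore-then-commit without structure is analyzed in [2, Ch. 6]. Pacchiano et al. [3, Theorem 5.1] study uniform sampling followed by least squares over a finite class. Their bound assumes bounded noise and grows with the number of actions.

Our probabilistic technique is classical. Averaging a pairwise error bound over independent code symbols is the union–Bhattacharyya argument of random coding [4, Ch. 5]. Here the codeword of a candidate channel is its vector of predicted rewards on the probes. Reboredo et al. [5] use the union–Bhattacharyya bound for classification from random measurements.

In statistics, the same idea gives Hellinger risk bounds for maximum likelihood over a countable class; see Barron and Cover [6] and Zhang [7]. A recent use in Gaussian regression over finite nets is [8, App. C.6]. Our last step, which applies Jensen's and Markov's inequalities to one exponential moment, also appears in the proof of [7, Theorem 2.1].

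One could start from such a risk bound and convert Hellinger distance into squared error and then into regret. Our contribution is to apply the pairwise bound directly to the gap of the committed beam, so that no estimation theorem has to be proved or quoted.

## III. Problem formulation

### A. System Model

We use the model of [1]. The base station has $K$ steering vectors $\mathbf f_a\in\mathbb C^N$ with known patterns $h_a(\theta)=\mathbf f_a^\top v(\theta)$, where $v$ is the array response. A channel with $k$ paths is a pair $w=(\boldsymbol\theta,\boldsymbol\beta)\in\Theta^k\times B^k$. Here $\Theta$ and $B$ are finite grids of angles and complex gains, with $|B||\Theta|\ge2$. The expected reward of beam $a$ on channel $w$ is

$$
R(a,w)=30+10\log_{10}\Big|\sum_{i=1}^k\beta_i h_a(\theta_i)\Big|^2 .
$$

Let $W\subseteq\Theta^k\times B^k$ be the set of candidates searched by the estimator. It contains the true channel $w^*=(\boldsymbol\theta^*,\boldsymbol\beta^*)$.

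### B. Beam Alignment as a Bandit Problem

At step $t=1,\dots,T$, the base station picks $a_t\in[K]$ and observes $r_t=R(a_t,w^*)+\eta_t$. The noises $\eta_t\sim N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the algorithm's randomization. The gap of a beam and the regret are

$$
\operatorname{gap}(a)=\max_{b\in[K]}R(b,w^*)-R(a,w^*),
\qquad
\operatorname{Regret}_T=\sum_{t=1}^T\operatorname{gap}(a_t).
$$

## IV. Algorithm

### A. Channel Estimation and Commitment

PR-ETC [1] takes an integer $M\ge1$ and runs as follows, stopping at time $T$.

1. Probe beams $a_1,\dots,a_M$, drawn independently and uniformly from $[K]$.
2. Compute the maximum likelihood estimate
$$
\hat w\in\arg\min_{w\in W}\operatorname{SSE}(w),\qquad \operatorname{SSE}(w)=\sum_{t=1}^M\big(r_t-R(a_t,w)\big)^2 .
$$
3. At every later step, play a beam that maximizes $R(\cdot,\hat w)$.

Ties may be broken arbitrarily.

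### B. Regret guarantee for PR-ETC

We use the three assumptions of [1], with positive constants $C_1,\dots,C_4$. Write $g_w(a)=R(a,w)-R(a,w^*)$ for the prediction error of $w$, and $\mathbb E_a$ for the average over a uniform beam. Logarithms of vectors are taken entrywise.

**Assumption 1 (Bounded rewards).** For every beam $a$, $|R(a,w^*)|\le R_{\max}$.

Only the rewards of the true channel need to be bounded. Every gap is then at most $2R_{\max}$.

**Assumption 2 (Quadratic growth).** For every $w\in W$,

$$
C_1\|\boldsymbol\theta^*-\boldsymbol\theta\|^2+C_2\|\log\boldsymbol\beta^*-\log\boldsymbol\beta\|^2\le\mathbb E_a\, g_w(a)^2 .
$$

Qin et al. state this for tuples with increasing angles and apply it to the estimate. Their $W$ is therefore the set of such tuples; relabeling paths does not change any reward. Our proof allows any $W$ on which the assumptions hold.

**Assumption 3 (Lipschitz rewards).** For every $w\in W$ and every beam $a$,

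$$
|g_w(a)|\le C_3\|\boldsymbol\theta^*-\boldsymbol\theta\|+C_4\|\log\boldsymbol\beta^*-\log\boldsymbol\beta\| .
$$

The constants and the grids enter the bound through

$$
\kappa=\frac{C_3^2}{C_1}+\frac{C_4^2}{C_2},\qquad L=k(\log|B|+\log|\Theta|).
$$

**Theorem 1.** *Under Assumptions 1–3, for every $M\ge 1$, PR-ETC satisfies*

$$
\mathbb E\operatorname{Regret}_T\le 2MR_{\max}+2T\sqrt{\frac{\kappa\,(8\sigma^2+R_{\max}^2)\,L}{M}} .\tag{1}
$$

*In particular, if $\sigma,R_{\max}\ge1$, then*

$$
\mathbb E\operatorname{Regret}_T\le 2MR_{\max}+6\sqrt\kappa\;T\sqrt{\frac{\sigma^2R_{\max}^2L}{M}},\tag{2}
$$

*and the choice $M=\lceil T^{2/3}(\sigma^2L)^{1/3}\rceil$ gives*

$$
\mathbb E\operatorname{Regret}_T\le(4+6\sqrt\kappa)\,R_{\max}\,T^{2/3}(\sigma^2L)^{1/3}.\tag{3}
$$

*For $\delta\in(0,1)$, the same bounds hold for $\operatorname{Regret}_T$ itself with probability at least $1-\delta$, if $L$ is replaced throughout by any $L_\delta\ge L+\log(1/\delta)$.*

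**Remark 1.** Bounds (2) and (3) are the two claims of [1, Theorem 1]. Taking $L_\delta=k\log(|B||\Theta|/\delta)$ gives the high-probability version in the appendix of [1].

**Remark 2.** The normalization $\sigma,R_{\max}\ge1$ is implicit in [1]. Its proof absorbs a sum of terms in $\sigma^2$ and $R_{\max}^2$ into their product, and its example values are $\sigma=3.6$ and $R_{\max}=70$. Any other fixed positive lower bound changes only the constants, and (1) needs none. Appendix B shows that the product form is false without such lower bounds. It also shows that Assumption 2 must cover the candidates searched. Neither convention therefore weakens the theorem.

## V. Conclusion

The regret bound for PR-ETC follows from comparing each candidate channel with the true one and adding up the resulting probabilities. Assumptions 2 and 3 are used only to obtain $\max_a g_w(a)^2\le\kappa\,\mathbb E_a g_w(a)^2$. Bounding this ratio directly for practical codebooks would give guarantees that do not require the path parameters to be identifiable.

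## References

[1] H. Qin, T. Duong, M. F. Li, and C. Zhang, "Physics-informed parametric bandits for beam alignment in mmWave communications," arXiv:2510.18299, 2025.

[2] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[3] A. Pacchiano, J. N. Lee, and E. Brunskill, "Experiment planning with function approximation," *NeurIPS*, 2023. arXiv:2401.05193.

[4] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[5] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Compressive classification," arXiv:1302.4660, 2013.

[6] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[7] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, no. 5, pp. 2180–2210, 2006.

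[8] "Risk and bias of least squares in convex and Lipschitz regression," arXiv:2612.35456, 2026.

## Appendix

### A. Regret Analysis

Lemma 1 bounds the probability of selecting one candidate, and Theorem 1 follows by summation. For $w\in W$, let $\Delta_w$ be the largest gap among the beams that maximize $R(\cdot,w)$. Put $V=4\kappa(8\sigma^2+R_{\max}^2)$.

#### 1) A bound for one candidate

**Lemma 1 (Selection probability).** *For every $w\in W$,*

$$
\mathbb P(\hat w=w)\le\exp(-M\Delta_w^2/V).
$$

*Proof.* Write $g=g_w$ and $D=\max_a|g(a)|$. Assumption 3, Cauchy–Schwarz and Assumption 2 give

$$
D^2\le\kappa\big(C_1\|\boldsymbol\theta^*-\boldsymbol\theta\|^2+C_2\|\log\boldsymbol\beta^*-\log\boldsymbol\beta\|^2\big)\le\kappa\,\mathbb E_a\, g(a)^2 .\tag{4}
$$

If $b$ maximizes $R(\cdot,w)$ and $a^*$ maximizes $R(\cdot,w^*)$, then $\operatorname{gap}(b)\le g(b)-g(a^*)\le2D$. Together with Assumption 1, this gives

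$$
\Delta_w/2\le\min\{D,R_{\max}\}.\tag{5}
$$

Let $S=\sum_{t\le M}g(a_t)^2$ and $G=\sum_{t\le M}g(a_t)\eta_t$. Since $\operatorname{SSE}(w)-\operatorname{SSE}(w^*)=S-2G$, selecting $w$ requires $G\ge S/2$. Given the probes, $G\sim N(0,\sigma^2S)$. The Gaussian tail bound shows that this event has conditional probability at most $e^{-S/(8\sigma^2)}$, which is also true when $S=0$. The probes are independent and uniform, so

$$
\mathbb P(\hat w=w)\le\mathbb E\,e^{-S/(8\sigma^2)}=\Big(\mathbb E_a\,e^{-g(a)^2/(8\sigma^2)}\Big)^M.\tag{6}
$$

Using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we get

$$
1-\mathbb E_a\,e^{-g(a)^2/(8\sigma^2)}
\;\ge\;\mathbb E_a\frac{g(a)^2}{8\sigma^2+g(a)^2}
\;\ge\;\frac{D^2}{\kappa(8\sigma^2+D^2)}
\;\ge\;\frac{(\Delta_w/2)^2}{\kappa\big(8\sigma^2+(\Delta_w/2)^2\big)}
\;\ge\;\frac{\Delta_w^2}{V}.
$$

The second inequality uses $|g|\le D$ and (4). The last two use (5), as $x\mapsto x/(8\sigma^2+x)$ is increasing on $[0,\infty)$. Hence the right side of (6) is at most $(1-\Delta_w^2/V)^M\le\exp(-M\Delta_w^2/V)$. ∎

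#### 2) Bounding the regret

*Proof of Theorem 1.* Let $Z=M\Delta_{\hat w}^2/V$. Each probe costs at most $2R_{\max}$ and each later step at most $\Delta_{\hat w}$, so

$$
\operatorname{Regret}_T\le2MR_{\max}+T\sqrt{VZ/M}.
$$

By Lemma 1,

$$
\mathbb E\,e^{Z}=\sum_{w\in W}\mathbb P(\hat w=w)\,e^{M\Delta_w^2/V}\le|W|\le e^{L}.
$$

Jensen's inequality gives $(\mathbb E\sqrt Z)^2\le\mathbb EZ\le L$, which proves (1). Markov's inequality gives $\mathbb P(Z>L_\delta)\le e^{L-L_\delta}\le\delta$, which proves its high-probability version.

If $\sigma,R_{\max}\ge1$, then $8\sigma^2+R_{\max}^2\le9\sigma^2R_{\max}^2$, and (2) follows. For (3), put $m=T^{2/3}(\sigma^2L)^{1/3}$. Since $m\ge(\log2)^{1/3}>1/2$, the integer $M=\lceil m\rceil$ lies in $[m,2m]$. The two terms of (2) are then at most $4R_{\max}m$ and $6\sqrt\kappa\,R_{\max}m$. The same computation applies with $L_\delta$ in place of $L$. ∎

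### B. Necessity of the conventions

These examples support Remark 2 and are not part of the proof. All of them use $B=\{1\}$, a three-element half-wavelength linear array, and $\Theta=\{\phi_0,\phi_1\}=\{\pi/2,\pi/2+\varepsilon\}$ with $0<\varepsilon\le1$. The vectors $v(\phi_0)$ and $v(\phi_1)$ are linearly independent, so $\mathbf f_a$ can be chosen to give any pair of values $h_a(\phi_0),h_a(\phi_1)$.

For the first two examples take $k=1$ and $K=3$, with reward vectors $(0,\varepsilon,-\varepsilon)$ at $\phi_0$ and $(0,-\varepsilon,\varepsilon)$ at $\phi_1$. Whichever angle is true, the assumptions hold with $R_{\max}=\varepsilon$, $C_1=8/3$, $C_3=2$ and $C_2=C_4=1$. A wrong estimate costs $2\varepsilon$ per step. Choose $M$ as in (3), and let $T\to\infty$.

*Small noise.* Let $\varepsilon=1$ and $\sigma=1/T$, so that $M=1$. With probability $1/3$ the only probe is beam 1, whose reward has the same law under both channels. For one of the channels, the estimate is therefore wrong with probability at least $1/6$. The regret is then at least $2(T-1)$, while the right sides of (2) and (3) are $O(1)$.

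*Small rewards.* Let $\sigma=1$ and $\varepsilon=M^{-1/2}$. For the wrong candidate, $S\le4$ always, and $S>0$ with probability at least $2/3$. Given such probes, it has strictly smaller SSE with probability $\mathbb P(N(0,1)>\sqrt S/2)>0.15$. So with probability at least $0.1$ the regret is at least $2\varepsilon(T-M)$, while the right sides of (2) and (3) are $O(\varepsilon T^{2/3})$.

*Candidates outside Assumption 2.* Let $k=2$ and $\varepsilon=\sigma=1$, with true angles $(\phi_0,\phi_1)$. Set $(h_a(\phi_0),h_a(\phi_1))=(4,1)$ for $a=1$ and $(3,3)$ for $a\ge2$, so that beam 1 is suboptimal. The true tuple is the only increasing one, so Assumption 2 holds trivially on increasing tuples. Assumptions 1 and 3 hold on all tuples, with constants independent of $K$.

Suppose the search also includes $(\phi_0,\phi_0)$. Unless beam 1 is probed, which has probability at most $M/K$, this tuple minimizes SSE and recommends beam 1. For $K\ge2M$, breaking ties in its favor gives expected regret $\Omega(T-M)$.
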